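# CODA: A Coded-Dummy-Point Approach to Pure Differentially Private Histograms under the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Dummy messages are a simple way to estimate histograms privately in the shuffle model. With $n$ users and $k$ values, the pureDUMP protocol of Li et al. is $(\epsilon,\delta)$-differentially private and has mean squared error $O(\log(1/\delta)/(\epsilon n)^2)$. Later protocols reach $\delta=0$ with central-model error, but the number of messages per user is then at least linear in $\min\{k,n\}$. Ghazi et al. asked whether this cost can be avoided.

We present CODA (COded Dummy-point Aggregation), in which the dummy points form parity checks of a polynomial code. It has $\delta=0$, and its error is within a factor arbitrarily close to 1 of the central Laplace mechanism. For $k\le n^{1-\Omega(1)}$, a user sends $\mathrm{polylog}(n)/\epsilon$ short messages in expectation, which answers the question in this range. For every larger $k$, public hashing gives mean squared error $O(1/(\epsilon n)^2)$ with $n^{o(1)}/\epsilon$ messages. We do not reach polylogarithmic cost at $k=n$. We prove that doing so with an additive analyst would give linear locally decodable codes of near-linear length and polylogarithmic query complexity.

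## 1 Introduction

Differential privacy [10] allows accurate statistics when users trust a central curator. When each user must protect her own report, the error of even one count grows to order $\sqrt n$. The shuffle model [6, 7] lies between these settings. Reports pass through a shuffler that hides their senders, so noise contributed by one user also protects the others.

We study histogram estimation in this model. Li et al. [19] let each user send her value together with $s$ uniform *dummy points*. Their main theorem states that this protocol, pureDUMP, is $(\epsilon,\delta)$-private for
$$\epsilon=\sqrt{14k\ln(2/\delta)/(ns-1)},$$
provided $\epsilon\le1$ and $\delta\le0.2907$. The mean squared error (MSE) is then about $14\ln(2/\delta)/(\epsilon n)^2$, at a cost of $1+O(k\log(1/\delta)/(n\epsilon^2))$ messages per user. Correlated noise removes the factor $\log(1/\delta)$ from the error [14]. Hashing removes $k$ from the number of messages [20].

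All three protocols need $\delta>0$. For pure privacy, where $\delta=0$, the best protocol we know is that of Ghazi, Kumar and Manurangsi [13]. It runs a counter for each bin and sends $O(k\log n/\epsilon)$ messages per user, so users no longer share the cost of the domain. Whether polylogarithmic communication is possible was asked in [11, Appendix A], and again for $k=O(n)$ in [13, Section 5].

The obstacle is easy to describe. Suppose each message names one bin. The probability that nobody writes to bin $v$ is a product over the users. Pure privacy therefore forces a user to avoid bin $v$ with about the same probability whether or not she holds $v$. A user holding $v$ rarely avoids it, so everyone must write to almost every bin.

**Our Contributions.**

*Coded blanket & CODA framework.* We use messages that do not name bins. A value is a point of a finite grid, and a user sends the other points of a random line through it. Each of these points is uniformly distributed. Dummy points are sent in patterns that vanish when the analyst decodes. The value stays hidden even if an arbitrary small part of the grid receives no dummy points.

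*Instantiations: lineCODA & hashCODA.* Our main result is the private-coin protocol lineCODA (Theorems 5–7). Let $\epsilon,\eta\in(0,1]$ and $\gamma\in(0,1/2]$, with $\gamma\epsilon\ge1/n$. Then lineCODA is **$(\epsilon,0)$-differentially private**, and
$$\mathrm{MSE}\le\frac{8}{(1-\gamma)^2\epsilon^2n^2},\qquad 
\mathbb E[\text{messages per user}]\le\frac{(\log nk)^{O(1/\eta)}}{\gamma\epsilon}\Big(1+\frac{k^{1+\eta}}{n}\Big).$$
Its expected maximum error is $O(\log k/(\epsilon n))$. The public-coin variant hashCODA keeps both errors at the same order for $k\ge n$ (Theorem 9).

*Comparisons & limits.* Fix $\epsilon$. For $k=n^{0.99}$, the cost of pure privacy drops from $O(n^{0.99}\log n)$ messages to $\mathrm{polylog}(n)$. For $k\ge n^{1.01}$, hashCODA improves asymptotically on the pureDUMP guarantee in privacy, error and number of messages at once.

When $\delta>0$ is acceptable, the protocols of [14, 19] send fewer messages than ours on small domains, and that of [20] does so on large ones. Part of this gap is necessary. For additive analysts and $k\ge n$, pure privacy with polylogarithmic count error requires $\Omega(\log n/\log\log n)$ messages (Theorem 10). Our results are asymptotic, and we have not optimized the exponents.

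## 2 Background

**Differential Privacy.** Two datasets of size $n$ are neighbors if they differ in one entry. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all events $O$. We write $\epsilon$-DP when $\delta=0$.

**Shuffle Model.** All users apply the same randomizer, with independent coins, and each obtains a multiset of messages from a countable set $\mathcal Y$. The analyst sees the union of these multisets, called the *view*. We identify a multiset with its count vector $w\in\mathbb N^{\mathcal Y}$ and write $|w|$ for its size.

**Laws and Convolution.** Sans-serif letters denote nonnegative measures on $\mathbb N^{\mathcal Y}$. The union of independent multisets with laws $\mathsf A,\mathsf B$ has law $\mathsf A*\mathsf B$. Inequalities between measures are pointwise. They are preserved when both sides are convolved with the same measure.

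**Distributions.** $\mathrm{Geo}(r)$ has mass $(1-r)r^j$ at $j\ge0$. $\mathrm{NB}(t,r)$ has mass $\binom{j+t-1}{j}(1-r)^tr^j$. A sum of $n$ independent $\mathrm{NB}(1/n,r)$ variables is $\mathrm{Geo}(r)$. As in [13, 14], we assume exact sampling.

**Two Standard Inequalities.** A nonzero polynomial of total degree $D$ over $\mathbb F_p$ vanishes on at most a $D/p$ fraction of points (Schwartz–Zippel). For a function of independent coordinates, $\mathrm{Var}\le\sum_i\mathbb E\,\mathrm{Var}_i$, where $\mathrm{Var}_i$ is the variance in coordinate $i$ with the others fixed (Efron–Stein).

## 3 Histogram Estimation in the Shuffle Model

### 3.1 Problem Statement

**System Setting.** There are $n\ge2$ users, and user $i$ holds $x_i\in[k]$, where $k\ge2$. Value $v$ has count $h_v=|\{i:x_i=v\}|$ and frequency $f_v=h_v/n$. The analyst outputs estimates $\tilde f_v$. We bound $\mathbb E(\tilde f_v-f_v)^2$ for every dataset and every $v$, which also bounds the average over $v$ used in [19].

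The central Laplace mechanism has MSE $8/(\epsilon n)^2$ and expected maximum error $O(\log k/(\epsilon n))$. The latter order is optimal under pure privacy whenever it is below a small constant, by the packing argument of [15].

**Threat Model.** The analyst may know all values except one, and the whole view must be $\epsilon$-DP. The users and the shuffler follow the protocol and do not collude with the analyst. If public coins are used, privacy must hold for every outcome of those coins.

### 3.2 Existing Related Protocols

Table 1 lists the closest results. Its two earlier pure protocols run a binary counter for each bin. As noted in [11], a Count-Min sketch reduces the cost of this approach to $O(n\log k\log n)$ messages for constant $\epsilon$. Pure single-message protocols are no more accurate than local ones [3].

| Protocol | $\delta$ | Expected messages per user | Expected error of one count |
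|---|---|---|---|
| pureDUMP [19] | $>0$ | $1+O\big(\frac{k\log(1/\delta)}{n\epsilon^2}\big)$ | $O(\sqrt{\log(1/\delta)}/\epsilon)$ |
| Correlated noise [14] | $>0$ | $1+O\big(\frac{k\log^2(1/\delta)}{n\epsilon^2}\big)$ | $O(1/\epsilon)$ |
| Luo, Wang, Yi [20] | $>0$ | $O(1)$ | $O(\sqrt{\log(1/\delta)}/\epsilon)$ |
| Ghazi et al. [11] | $0$ | $O(k\log n/\epsilon)$ | $\tilde O(\epsilon^{-3/2})$ |
| Ghazi, Kumar, Manurangsi [13] | $0$ | $O(k\log n/\epsilon)$ | $O(1/\epsilon)$ |
| **lineCODA**, $k\le n^{1-\eta}$ | $0$ | $(\log n)^{O(1/\eta)}/\epsilon$ | $O(1/\epsilon)$ |
| **lineCODA**, $k\le n$ | $0$ | $2^{O(\sqrt{\log n\log\log n})}/\epsilon$ | $O(1/\epsilon)$ |
| **hashCODA** (five rows), $k\ge n$ | $0$ | $2^{O(\sqrt{\log n\log\log n})}/\epsilon$ | $O(1/\epsilon)$ |

*Table 1. Histogram protocols. The last row uses public coins.*

## 4 CODA Framework

### 4.1 Framework Overview

**User Side.** A user sends a *token* encoding her value and some dummy points of her own, called *padding*. She also sends a $1/n$ share of a common *blanket* and a $1/n$ share of the *noise* tokens. With a tiny probability she *abstains*, omitting her token and part of her padding.

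**Shuffler.** One ordinary shuffler permutes all messages.

**Analyst.** The analyst sums a polynomial over the received points. The blanket and the padding contribute zero, which leaves a noisy count modulo a prime. Several primes together determine the noisy count.

The privacy proof distinguishes two cases. If the blanket is thick, it can supply a positive and a negative token for any value $x'$. The positive one can be attributed to the user. The negative one and the user's real token can be attributed to the noise. If the blanket is thin, the view is much better explained by the user having abstained, with her padding attributed to the blanket.

The combination of abstention and padding comes from the binary counter of [13]. Distributed geometric noise masked by cancelling messages comes from [14]. What is new is a blanket for which a small padding protects all $k$ values at once.

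### 4.2 Coded Blanket

**Parameters.** Fix $\epsilon,\eta\in(0,1]$ and $\gamma\in(0,1/2]$ with $\gamma\epsilon\ge1/n$. Put
$$L=\lceil\log_2 nk\rceil,\qquad K=\max\{n,k^{1+\eta}\},\qquad P=(CL^2)^{1+1/\eta}.$$
Here $C\ge128$ is an absolute constant, large enough that $[P,2P]$ contains at least $\sqrt P\ge L$ primes. Such a constant exists by Chebyshev's estimates. Let $\mathcal P$ consist of $L$ of these primes, and let $M>3n$ be their product. Set
$$a=\frac{(1-\gamma)\epsilon}{2},\qquad\lambda=\frac1{7n^3},\qquad\xi=\frac{\gamma\epsilon}{2L},\qquad\tau=\frac{\lambda\epsilon}{2L}.$$
For each $p\in\mathcal P$ define the following quantities, whose dependence on $p$ we suppress:
$$d=\lceil\log_pK\rceil+4,\qquad \ell=\Big\lfloor\frac p{4d^2}\Big\rfloor,\qquad N=p^d,$$
$$\alpha=\frac\xi{p^3},\qquad\rho=1-\frac\alpha{4p^3},\qquad\sigma=\frac{2\ln(1/\tau)}{\alpha N}.$$
They satisfy
$$p^4K\le N\le p^5K,\qquad \ell^d\ge k,\qquad\sigma\le\tfrac12. \tag{1}$$

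The first claim is immediate. For the second, $d\le4L$ gives $8d^2\le CL^2\le p^{\eta/(1+\eta)}$. Hence $\ell\ge p/(8d^2)\ge p^{1/(1+\eta)}$, and $\ell^d\ge K^{1/(1+\eta)}\ge k$. For the third, $\ln(1/\tau)\le\ln(14Ln^4)\le5L$ and $\alpha N\ge\xi pn\ge p/(2L)$. So $\sigma\le20L^2/p\le1/2$.

**Grids and Codes.** The message space is the disjoint union of the grids $X_p=\mathbb F_p^d$ for $p\in\mathcal P$. Let $\mathcal C_p$ be the space of polynomials on $X_p$ of degree less than $\ell$ in each variable. By (1), we can fix an injection $\iota_p:[k]\to\{0,\dots,\ell-1\}^d$. Interpolation gives polynomials $\phi_{v,p}\in\mathcal C_p$ with $\phi_{v,p}(\iota_p(x))=\mathbb 1[x=v]$. For $\psi:X_p\to\mathbb F_p$ and a multiset $w$, write
$$\langle\psi,w\rangle=\sum_{y\in X_p}w_y\psi(y)\in\mathbb F_p.$$

**Tokens.** A *line sample* for $v$ on $X_p$ is the multiset $\{\iota_p(v)+tz:t\in\mathbb F_p\setminus\{0\}\}$, where $z$ is uniform in $X_p$. Each of its $p-1$ points is uniform.

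A *positive token* for $v$ consists of one independent line sample on every grid. A *negative token* is drawn in the same way, except that the sample on $X_p$ is repeated $p-1$ times. Denote their laws by $\mathsf T_v^\pm$, and the laws of their parts on $X_p$ by $\mathsf T_{v,p}^\pm$.

**Dummy Patterns.** Let $e_1,\dots,e_d$ be the coordinate vectors of $X_p$. Each $y\in X_p$ has $d+1$ patterns:

- The *pile* at $y$ consists of $p$ copies of $y$.
- For $i\in[d]$, the *stencil* $g_{y,i}$ contains $\big((-1)^j\binom\ell j\bmod p\big)$ copies of $y+je_i$, for $j=0,\dots,\ell$.

The *blanket* on $X_p$ contains $\mathrm{Geo}(\rho^{|g|})$ copies of each pattern $g$, independently. Its law is $\mathsf Q_p$.

A *padding* on $X_p$ contains $p^3J_y$ copies of each point $y$, where the $J_y\sim\mathrm{Geo}(\sigma\rho^{p^3})$ are independent. Its law is $\mathsf W_p$.

**Lemma 1.** *(i) A function $\psi$ has degree less than $\ell$ on an axis-parallel line if and only if $\langle\psi,g\rangle=0$ for every stencil $g$ along that line.*

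*(ii) Let $F\in\mathcal C_p$. Then $\langle F,w\rangle=0$ if $w$ is a pattern or a padding. It equals $-F(\iota_p(v))$ if $w$ is a positive token for $v$, and $F(\iota_p(v))$ if $w$ is a negative token for $v$.*

*Proof.* Up to sign, $\langle\psi,g_{y,i}\rangle$ is the $\ell$-th finite difference of $\psi$ at $y$ in direction $i$. Every function on $\mathbb F_p$ is a polynomial of degree less than $p$. Taking a difference lowers any positive degree in this range by exactly one. This proves (i), and (ii) for stencils. Piles and paddings vanish modulo $p$.

The polynomial $t\mapsto F(\iota_p(v)+tz)$ has degree at most $d\ell\le p-2$, so its values sum to zero over $\mathbb F_p$. Removing the term $t=0$ gives the claim for positive tokens. Multiplying by $p-1$ gives the claim for negative tokens. ∎

## 5 Proposed Protocols

### 5.1 lineCODA: A Private-Coin Protocol

**Design of Algorithms.** All random choices below are independent.

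> **Algorithm 1: User side, on input $x$.**
> 1. With probability $1-\lambda$, send a positive token for $x$ and a padding on every grid. Otherwise abstain: choose $p\in\mathcal P$ uniformly, and send a padding on every grid except $X_p$.
> 2. For every grid and every pattern $g$ on it, send $\mathrm{NB}(1/n,\rho^{|g|})$ copies of $g$.
> 3. For every $v\in[k]$ and each sign, send $\mathrm{NB}(1/n,e^{-a})$ freshly drawn tokens for $v$ of that sign.

> **Algorithm 2: Analyst side, on view $w$.** For each $v\in[k]$:
> 1. Find the integer $c_v\in[-n,M-n)$ with $c_v\equiv-\langle\phi_{v,p},w\rangle\pmod p$ for all $p\in\mathcal P$.
> 2. Let $\tilde h_v$ be the point of $[0,n]$ nearest to $c_v$. Output $\tilde f_v=\tilde h_v/n$.

**Privacy Analysis.** We first show that the stencils still enforce the code after a few points are erased. For $E\subseteq\mathbb F_p^j$, call an axis-parallel line *clean* if it avoids $E$. Let $\mathcal F(E)$ be the space of functions that have degree less than $\ell$ on every clean line. Call a set $\Gamma$ *consistent* for $E$ if every $\psi\in\mathcal F(E)$ agrees on $\Gamma$ with some polynomial of degree less than $\ell$ in each variable.

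**Lemma 2.** *Let $p\ge4d^2\ell$ be prime, and let $1\le j\le d$. Every $E\subseteq\mathbb F_p^j$ of density $\zeta\le1/(jp^2)$ has a consistent set of density at least $1-d^2p\zeta$.*

This is an erasure version of the axis-parallel low-degree test [1, 2]. Its proof is in Appendix A.1.

Let $B_y$ be the number of piles at $y$ in the blanket on $X_p$. Call this blanket *thick* if $B_y<p^2$ for at most $\alpha N$ points $y$, and *thin* otherwise. Restricting to these two events gives $\mathsf Q_p=\mathsf Q_p^{\rm thick}+\mathsf Q_p^{\rm thin}$.

**Lemma 3.** *For every $v\in[k]$,*
$$\mathsf Q_p^{\rm thick}\le(1-\xi)^{-1}\,\mathsf T_{v,p}^+*\mathsf T_{v,p}^-*\mathsf Q_p .$$

*Proof.* Write the number of copies of stencil $g$ as $pA_g+u_g$, with $0\le u_g<p$. The quotient and remainder of a geometric variable are independent, and $\Pr[u_g=j]$ is proportional to $\rho^{j|g|}$. Put $Gu=\sum_gu_gg$, where the sum is over stencils. The blanket is then the sum of the independent multisets
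$$U=pB+Gu\qquad\text{and}\qquad U'=p\sum_gA_gg.$$

Each outcome $(B,u)$ has probability $\kappa\rho^{|U|}$, for a constant $\kappa$. Also, $u$ and $U$ determine $B$. Hence
$$\Pr[U=w]=\kappa\rho^{|w|}\nu(w),\qquad\nu(w)=\big|\{u:\ Gu\le w,\ \ Gu\equiv w \bmod p\}\big|. \tag{2}$$
A point lies in $d(\ell+1)\le p/2$ stencils, so every entry of $Gu$ is at most $p^3/2$.

Fix a value $w$ that $U$ can take when the blanket is thick. The set $E=\{y:w_y<p^3\}$ has density at most $\alpha\le1/(dp^2)$. Take the consistent set given by Lemma 2 and delete $E$ from it. The resulting set $\Gamma$ is consistent and avoids $E$. Its complement has density at most $(d^2p+1)\alpha\le p^2\alpha/2$.

Draw $V\sim\mathsf T_{v,p}^+*\mathsf T_{v,p}^-$ independently of the blanket. Its entries are at most $p^2$, and its support is covered by $2(p-1)$ uniformly distributed points. Thus it is supported in $\Gamma$ with probability at least $1-p^3\alpha=1-\xi$. Fix such a $V$.

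By Lemma 1(ii), $\langle F,V\rangle=0$ for all $F\in\mathcal C_p$. By consistency, $\langle\psi,V\rangle=0$ for all $\psi\in\mathcal F(E)$. By Lemma 1(i), $\mathcal F(E)$ is the annihilator of the stencils along clean lines. So $V$ lies in their span modulo $p$. That is, $V\equiv Gu^*\pmod p$ for some $u^*$ supported on stencils that avoid $E$.

For each $u$ counted by $\nu(w)$, put $u'=(u-u^*)\bmod p$. Then $Gu'\equiv w-V\pmod p$. Moreover $Gu'\le w-V$:

- If $y\in E$, then $(Gu')_y=(Gu)_y\le w_y=w_y-V_y$.
- If $y\notin E$, then $(Gu')_y\le p^3/2\le p^3-p^2\le w_y-V_y$.

The map $u\mapsto u'$ is injective, so $\nu(w-V)\ge\nu(w)$. Since $\rho<1$, equation (2) gives $\Pr[U=w-V]\ge\Pr[U=w]$. Averaging over $V$,
$$\Pr[U+V=w]\ge(1-\xi)\Pr[U=w,\ \text{thick}].$$
For all other $w$ the right side is zero, so this holds for every $w$. Convolving with the law of $U'$, which is independent of $(B,u,V)$, proves the lemma. ∎

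A thin blanket is rare, but with $\delta=0$ it cannot be ignored. The next lemma bounds its contribution at every view.

**Lemma 4.** $\ \mathsf Q_p^{\rm thin}*\mathsf W_p\le\tau\,\mathsf Q_p$.

*Proof.* Put $r=\rho^p$ and $b=p^2$. Then $B_y\sim\mathrm{Geo}(r)$, and the padding adds $bJ_y$ piles at $y$, where $J_y\sim\mathrm{Geo}(\sigma r^b)$. Fix $t\in\mathbb N$ and let $q=\lfloor t/b\rfloor$. For $0\le j\le q$,
$$\Pr[J_y=j,\ B_y=t-bj]=(1-\sigma r^b)\,\sigma^j\Pr[B_y=t].$$
Among these terms, $B_y<b$ holds exactly when $j=q$. Since $\sum_{j<q}\sigma^j+\sigma^q/(1-\sigma)=1/(1-\sigma)$, we obtain
$$\mathbb E\Big[(1-\sigma)^{-\mathbb 1[B_y<b]}\,\mathbb 1[B_y+bJ_y=t]\Big]=\frac{1-\sigma r^b}{1-\sigma}\Pr[B_y=t]. \tag{3}$$
We have $\sigma\le1/2$ and $1-r^b=1-\rho^{p^3}\le\alpha/4$. The fraction in (3) is therefore at most $1+\sigma\alpha/2\le e^{\sigma\alpha/2}$.

When the blanket is thin, $\prod_y(1-\sigma)^{-\mathbb 1[B_y<b]}\ge e^{\sigma\alpha N}$. Multiplying (3) over the $N$ independent points gives, for every vector $\mathbf t\in\mathbb N^{X_p}$,
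$$\Pr[B+bJ=\mathbf t,\ \text{thin}]\le e^{-\sigma\alpha N}e^{\sigma\alpha N/2}\Pr[B=\mathbf t]=\tau\Pr[B=\mathbf t].$$
The stencils are independent of $(B,J)$, so adding them preserves the inequality. ∎

**Theorem 5.** *The view in lineCODA is $\epsilon$-DP.*

*Proof.* Let $\mathsf Q$ and $\mathsf W$ be the convolutions of the $\mathsf Q_p$ and of the $\mathsf W_p$ over all primes. A subscript $-p$ means that the factor for $p$ is omitted. Step 1 of Algorithm 1 has law
$$\mathsf H_x=(1-\lambda)\,\mathsf T_x^+*\mathsf W+\lambda\,\mathsf A,\qquad\text{where }\ \mathsf A=\frac1L\sum_{p\in\mathcal P}\mathsf W_{-p}.$$
Summed over all users, Step 2 has law $\mathsf Q$. Step 3 has law $\mathsf D$, the convolution over all values and both signs of
$$(1-e^{-a})\sum_{j\ge0}e^{-aj}\,(\mathsf T_v^\pm)^{*j}.$$
Shifting the index $j$ by one shows that
$$\mathsf T_v^\pm*\mathsf D\le e^a\,\mathsf D\qquad\text{for all }v. \tag{4}$$
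The view has law $\mathsf H_{x_1}*\dots*\mathsf H_{x_n}*\mathsf Q*\mathsf D$. It therefore suffices to prove $\mathsf H_x*\mathsf Q*\mathsf D\le e^\epsilon\,\mathsf H_{x'}*\mathsf Q*\mathsf D$ for all $x,x'$.

Either all $L$ blankets are thick, or at least one is thin. Apply Lemma 3 with $v=x'$ on every grid, and use $(1-\xi)^{-L}\le e^{2\xi L}=e^{\gamma\epsilon}$. This gives
$$\mathsf Q\le e^{\gamma\epsilon}\,\mathsf T_{x'}^+*\mathsf T_{x'}^-*\mathsf Q+\sum_p\mathsf Q_p^{\rm thin}*\mathsf Q_{-p}.$$

Convolve both sides with $\mathsf T_x^+*\mathsf W*\mathsf D$. In the first term, absorb $\mathsf T_x^+$ and $\mathsf T_{x'}^-$ by (4). In the term for $p$, absorb $\mathsf T_x^+$ by (4) and $\mathsf W_p$ by Lemma 4. The result is
$$\mathsf T_x^+*\mathsf W*\mathsf Q*\mathsf D\le e^{\gamma\epsilon+2a}\,\mathsf T_{x'}^+*\mathsf W*\mathsf Q*\mathsf D+e^a\tau L\,\mathsf A*\mathsf Q*\mathsf D.$$
Here $\gamma\epsilon+2a=\epsilon$. Also $e^a\le2$, so $e^a\tau L\le\lambda\epsilon$. Consequently
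$$\mathsf H_x*\mathsf Q*\mathsf D\le\big((1-\lambda)e^\epsilon\,\mathsf T_{x'}^+*\mathsf W+\lambda(1+\epsilon)\mathsf A\big)*\mathsf Q*\mathsf D\le e^\epsilon\,\mathsf H_{x'}*\mathsf Q*\mathsf D.\qquad∎$$

**Accuracy Analysis.** Only the noise tokens and abstentions affect the output.

**Theorem 6.** *For every dataset and every $v$, lineCODA satisfies*
$$\mathbb E(\tilde f_v-f_v)^2\le\frac8{(1-\gamma)^2\epsilon^2n^2}.$$
*Moreover, $\mathbb E\max_v|\tilde f_v-f_v|=O(\log k/(\epsilon n))$.*

*Proof.* Let $Z_v$ be the number of positive noise tokens for $v$ minus the number of negative ones. It is a difference of two independent $\mathrm{Geo}(e^{-a})$ variables. Since $a\le1$,
$$\mathbb EZ_v^2=\frac1{\cosh a-1}\le\frac1{a^2/2+a^4/24}=\frac2{a^2}-\frac1{6+a^2/2}\le\frac2{a^2}-\frac17 .$$

Suppose nobody abstains. Lemma 1 gives $c_v\equiv h_v+Z_v\pmod M$. If $|Z_v|\le n$, then $c_v=h_v+Z_v$ because $M>3n$, and clipping cannot increase the error. If $|Z_v|>n$, the error is still at most $n$. In both cases $|\tilde h_v-h_v|\le|Z_v|$.

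Somebody abstains with probability at most $n\lambda=1/(7n^2)$, and the error is then at most $n$. Thus $\mathbb E(\tilde h_v-h_v)^2\le\mathbb EZ_v^2+1/7\le2/a^2$, which is the first claim.

Finally, $\Pr[|Z_v|>t]\le2e^{-at}$. A union bound and integration give $\mathbb E\max_v|Z_v|\le(1+\ln2k)/a$. Abstentions add at most $1/(7n)$ to the expected maximum count error. ∎

**Efficiency Analysis.** The constants below are absolute, so $\eta$ may depend on $n$ and $k$.

**Theorem 7.** *In lineCODA, each user sends in expectation*
$$O\Big(\frac{P^{12}K}{\gamma\epsilon n}\Big)\le\frac{L^{O(1/\eta)}}{\gamma\epsilon}\Big(1+\frac{k^{1+\eta}}n\Big)$$
*messages. Each message has $O(L+\eta^{-1}\log L)$ bits.*

*Proof.* A token has at most $4LP^2$ messages. A user sends at most $1+2k/(an)\le1+8k/(\epsilon n)$ tokens in expectation.

Since $\mathbb EJ_y\le2\sigma$, a padding on $X_p$ has expected size at most $2\sigma Np^3=4p^6\ln(1/\tau)/\xi$. Summed over the grids, this is $O(L^3P^6/(\gamma\epsilon))$.

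The copies of one pattern $g$ in the blanket have expected total size
$$\frac{|g|\rho^{|g|}}{1-\rho^{|g|}}\le\frac1{1-\rho}=\frac{4p^6}\xi .$$
Each grid has $(d+1)N\le(4L+1)p^5K$ patterns. One user's share of all blankets is therefore $O(L^3P^{11}K/(\gamma\epsilon n))$.

Add the three bounds, using $L^3\le P$ and $K\ge\max\{n,k\}$. The bound on message length follows from $|\mathcal Y|\le L(2P)^5K$. ∎

**Corollary 8.** *The guarantees of Theorems 5 and 6 hold with the following expected numbers of messages per user.*

*(a) For fixed $\eta>0$ and $k\le n^{1-\eta}$: $(\log n)^{O(1/\eta)}/(\gamma\epsilon)$ messages of $O(\log n)$ bits.*

*(b) For every $k$: $2^{O(\sqrt{L\log L})}(1+k/n)/(\gamma\epsilon)$ messages of $O(L)$ bits.*

*Proof.* In (a), $k^{1+\eta}\le n$. For (b), take $\eta=\sqrt{(\log_2L)/L}$ and use $k^\eta\le2^{\eta L}$. ∎

### 5.2 hashCODA: A Protocol with Public Hashing

**Design of Algorithms.** For $k\ge n$, we combine lineCODA with the standard median of hashed counts (see [9], and [12] for sketches in the shuffle model).

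For odd $t$, the procedure $\mathrm{Sketch}(t)$ uses independent public hash functions $\pi_1,\dots,\pi_t:[k]\to[n]$. They are drawn from a family in which two distinct values collide with probability at most $1/n$. Row $j$ runs lineCODA on the values $\pi_j(x_i)$, with budget $\epsilon/(2t)$, with $\gamma=1/2$, and with $\eta$ as in Corollary 8(b) for domain size $n$. Messages carry a label identifying their sketch and row. The estimate of $h_v$ is the median over $j$ of the estimated count of $\pi_j(v)$.

The protocol hashCODA runs $\mathrm{Sketch}(5)$ and $\mathrm{Sketch}(2L+1)$, obtaining estimates $h'_v$ and $h''_v$. Put $T=208(2L+1)/\epsilon$. The final count $\tilde h_v$ is the point of $[h''_v-T,\,h''_v+T]$ nearest to $h'_v$.

**Privacy, Accuracy and Efficiency Analysis.**

**Theorem 9.** *Let $k\ge n$ and $10L/n\le\epsilon\le1$. Then hashCODA is $\epsilon$-DP for every choice of hash functions. Each frequency has MSE $O(1/(\epsilon n)^2)$, and the expected maximum error is $O(\log k/(\epsilon n))$. Each user sends in expectation*
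$$2^{O(\sqrt{\log n\log\log n})}\,\frac{\log^2k}{\epsilon}$$
*messages of $O(\log n)$ bits. $\mathrm{Sketch}(5)$ alone gives the privacy and MSE guarantees without the factor $\log^2k$.*

*Proof.* Both sketches have $\epsilon/(4t)\ge1/n$, so Section 5.1 applies to every row. With the hash functions fixed, the rows are independent and their budgets sum to $\epsilon$. This proves privacy. The communication bounds follow from Corollary 8(b).

Fix $v$. In one row, other values contribute at most $1$ in expectation to the bucket of $v$. By Theorem 6, the row's expected absolute error is at most $4\sqrt8\,t/\epsilon+1\le13t/\epsilon$. A median error above $u$ requires $(t+1)/2$ rows with error above $u$. By Markov's inequality and independence, this has probability at most
$$2^t\big(13t/(\epsilon u)\big)^{(t+1)/2}.$$

For $t=5$ this is $O((\epsilon u)^{-3})$. Integrating gives $\mathbb E(h'_v-h_v)^2=O(1/\epsilon^2)$.

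For $t=2L+1$ and $u=T$, it is at most $2^{-t}\le(nk)^{-2}$. So with probability at least $1-n^{-2}$, every interval contains its true count. In that case $|\tilde h_v-h_v|\le\min\{|h'_v-h_v|,\,2T\}$ for all $v$. Otherwise every error is at most $n$, because $\tilde h_v$ lies between $h'_v$ and $h''_v$. Both error bounds follow. ∎

## 6 Evaluation of the Communication Cost

At $k=n$ our cost is subpolynomial but not polylogarithmic. We evaluate this gap by proving a converse for a natural class of analysts.

Write $\|\cdot\|_M$ for the distance to the nearest multiple of $M$. Call a private-coin protocol *additive with error $\beta$* if there are an integer $M\ge n$, maps $\Phi_v:\mathcal Y\to\mathbb Z_M$ and real offsets $o_v$ such that, for every dataset and every $v$, the view $w$ satisfies
$$\mathbb E\,\|\Phi_v(w)-o_v-h_v\|_M\le\beta,\qquad\text{where }\ \Phi_v(w)=\sum_yw_y\Phi_v(y).$$
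The class contains pureDUMP, lineCODA and the per-bin protocols of [11, 13, 14]. It places no limit on message length.

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. Suppose a $1$-DP protocol is additive with error $\beta\ge1$, and on every input a user sends at most $m$ messages in expectation. Suppose $k'=\min\{k-1,\lfloor cn/\beta^2\rfloor\}$ is at least $1$.*

*(a) Over some prime field there is a linear code of dimension $k'$ and length at most $2mn$ that is locally decodable in this sense: after any $n/12$ or fewer positions are corrupted, each information symbol can be recovered with probability at least $2/3$ from at most $400m$ queries.*

*(b) $k'\le2+4mn\,(2/n)^{1/(200m)}$. In particular, $m=\Omega(\log n/\log\log n)$ if $k\ge n$ and $\beta\le\mathrm{polylog}(n)$.*

The proof is in Appendix A.2.

Part (b) rules out a constant number of messages for accurate pure additive protocols on large domains. By part (a), polylogarithmic $m$ and $\beta$ at $k=n$ would give a linear code whose query complexity, inverse rate and inverse error tolerance are all polylogarithmic. We know of no such code. For comparison, the high-rate codes of Kopparty et al. [18] use $2^{O(\sqrt{\log n\log\log n})}$ queries, the same form as our message bound. Theorem 10 does not cover non-additive analysts.

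## 7 Related Works

**Protocols in the Shuffle Model.** The blanket viewpoint is due to Balle et al. [4], and the dummy blanket to Li et al. [19]. Pure summation protocols were developed in [8, 11, 13]. The closest work is [13], whose use of abstention and padding we extend from one counter to a whole code.

**Codes and Anonymity.** Recovering a value of a polynomial from a random line through the point goes back to Beaver and Feigenbaum [5]. Ishai et al. [16] used anonymous channels for secure summation, and combined them with polynomial encodings for private information retrieval. Lemma 2 follows the induction and expansion arguments used for low-degree tests [1, 2]. The step from disjoint recovery sets to a length bound in Theorem 10(b) is the sampling argument of Katz and Trevisan [17].

## 8 Conclusions

Arranging dummy points as parity checks removes $\delta$ from both the privacy guarantee and the error of dummy-point histograms, while users still share the cost of the domain. The expected communication is polylogarithmic for $k\le n^{1-\Omega(1)}$ and constant $\epsilon$. With public hashing, MSE of central order costs $n^{o(1)}/\epsilon$ messages for every $k$.

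Three questions remain. We do not know the optimal cost near $k=n$, whether the number of messages can be bounded in the worst case, or whether the exponents can be made small enough for practice.

## A Proofs

### A.1 Proof of Lemma 2

We use induction on $j$. For $j=1$, the density bound forces $E=\emptyset$, and the whole line is consistent. Let $j\ge2$. In each direction, at most a $p\zeta\le1/p$ fraction of the lines are not clean.

*Step 1: a consistent set of density at least $3/(4d)$.* Slice $E$ along the last coordinate into sets $E_c\subseteq\mathbb F_p^{j-1}$, for $c\in\mathbb F_p$. Let $I$ be the set of $c$ for which $E_c$ has density at most $1/((j-1)p^2)$. Markov's inequality gives $|I|\ge p/j\ge\ell$.

By induction, each $c\in I$ has a consistent set $\Gamma_c$ whose complement has density at most $d^2/p\le1/(4\ell)$. The set $\Gamma^0=\bigcup_{c\in I}\Gamma_c\times\{c\}$ therefore has density at least $3/(4d)$. We show that it is consistent.

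Let $\psi\in\mathcal F(E)$. For $c\in I$, the function $\psi(\cdot,c)$ lies in $\mathcal F(E_c)$. So it agrees on $\Gamma_c$ with a polynomial $F_c$ of degree less than $\ell$ in each variable. Choose distinct $c_1,\dots,c_\ell\in I$. Interpolation in the last variable gives a polynomial $F$, of degree less than $\ell$ in each variable, with $F(\cdot,c_i)=F_{c_i}$ for all $i$.

Fix $c\in I$. Consider the points $y\in\Gamma_c\cap\Gamma_{c_1}\cap\dots\cap\Gamma_{c_\ell}$ for which the line $\{y\}\times\mathbb F_p$ is clean. Since $p\ge5$, their density is at least
$$1-\frac{\ell+1}{4\ell}-\frac1p>\frac14\ge\frac{d\ell}p .$$
For such a point, $\psi(y,\cdot)$ and $F(y,\cdot)$ have degree less than $\ell$ and agree at $c_1,\dots,c_\ell$. Hence $F(y,c)=\psi(y,c)=F_c(y)$. By Schwartz–Zippel, $F(\cdot,c)=F_c$. Thus $\psi=F$ on $\Gamma^0$.

*Step 2: enlarging the set.* Let $\Gamma\supseteq\Gamma^0$ be a maximal consistent set, and let $\theta$ be the density of its complement.

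Suppose a clean line has at least $\ell$ points in $\Gamma$. Then every $\psi\in\mathcal F(E)$ agrees with its polynomial on the whole line. By maximality, the line lies in $\Gamma$.

So the fraction $t$ of a clean line that lies in $\Gamma$ is either $1$ or less than $\ell/p$. In both cases, the variance of $\mathbb 1_\Gamma$ on that line is $t(1-t)\le(\ell/p)(1-t)$. On any other line the variance is at most $1/4$. Efron–Stein now gives
$$\theta(1-\theta)\le d\Big(\frac{\ell\theta}p+\frac{p\zeta}4\Big)\le\frac\theta{4d}+\frac{dp\zeta}4 .$$
Since $1-\theta\ge3/(4d)$, it follows that $\theta\le d^2p\zeta/2$. ∎

### A.2 Proof of Theorem 10

Taking $c$ small, the assumption $k'\ge1$ ensures that $n$ is large, that $k'+1\le n$, and that $J=\lfloor M/(4\pi\beta)\rfloor\ge1$. Let $R(x)$ denote the messages of a user with input $x$.

*Step 1: one user's contribution is almost deterministic.* Fix $v,x,x'$. Let
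$$Y=\Phi_v(R(x))-\mathbb 1[x=v],\qquad Y'=\Phi_v(R(x'))-\mathbb 1[x'=v]$$
be independent elements of $\mathbb Z_M$. For $\theta=2\pi j/M$ with integer $|j|\le J$, put $z=\mathbb Ee^{i\theta Y}$ and $z'=\mathbb Ee^{i\theta Y'}$. Accuracy on the dataset with $r$ copies of $x$ and $n-r$ copies of $x'$ gives
$$\big|z^r(z')^{n-r}-e^{i\theta o_v}\big|\le|\theta|\beta\le\tfrac12\qquad(0\le r\le n).$$

Hence $|z|^n,|z'|^n\ge1/2$, and each of these products has argument within $\pi/6$ of $\theta o_v$. Let $\omega\in(-\pi,\pi]$ be the argument of $z/z'$. Then $r\omega$ is within $\pi/3$ of $2\pi\mathbb Z$ for every $r\le n$. Induction on $r$ gives $|r\omega|\le\pi/3$, so $|\omega|\le\pi/(3n)$. Therefore
$$\mathbb E\big[1-\cos\theta(Y-Y')\big]=1-|z||z'|\cos\omega\le\frac{\ln4}n+\frac{\pi^2}{18n^2}\le\frac2n. \tag{5}$$

Now let $j$ be the difference of two independent uniform elements of $\{0,\dots,J\}$. For nonzero $\Delta\in\mathbb Z_M$, put $t=\pi\|\Delta\|_M/M\in[\pi/M,\pi/2]$. Then
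$$\mathbb E_j\cos\theta\Delta=\Big(\frac{\sin((J+1)t)}{(J+1)\sin t}\Big)^2 .$$

If $(J+1)t\ge\pi/2$, then $(J+1)\sin t\ge\sqrt2$, so this is at most $1/2$. Otherwise $|2tj|\le\pi$, so $1-\cos\theta\Delta=1-\cos 2tj\ge8j^2/M^2$. We also have $\mathbb Ej^2\ge J^2/6$ and $J\ge M/(8\pi\beta)$. In both cases, $\mathbb E_j[1-\cos\theta\Delta]=\Omega(1/\beta^2)$.

Averaging (5) over $j$ yields $\Pr[Y\ne Y']=O(\beta^2/n)$.

*Step 2: one view contains recovery sets for every value.* Let $\Phi=(\Phi_1,\dots,\Phi_{k'})$. Let $\mathbf e_1,\dots,\mathbf e_{k'}$ be the unit vectors of $\mathbb Z_M^{k'}$, and put $\mathbf e_k=0$. Take $c$ small enough. By Step 1 and a union bound over the $k'$ coordinates, independent runs satisfy $\Phi(R(x))-\mathbf e_x=\Phi(R(k))$ with probability at least $1-1/400$, for each $x\in[k']\cup\{k\}$.

The case $x=k$ shows that $\Phi(R(k))$ equals some fixed vector $\mathbf g$ with probability at least $1-1/400$. Call a multiset $S$ an *$x$-set* if $\Phi(S)=\mathbf g+\mathbf e_x$ and $|S|\le200m$. By the two preceding bounds and Markov's inequality, $R(x)$ is an $x$-set with probability at least $0.99$.

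When all users hold $x$, the view fails to contain $n/2$ disjoint $x$-sets with probability at most $2^n100^{-n/2}=5^{-n}$. Applying pure privacy $n$ times, this probability is at most $(e/5)^n$ when all users hold $k$.

On that dataset, the view has more than $2mn$ messages with probability at most $1/2$. Since $n(e/5)^n<1/2$, some view $y_1,\dots,y_{N'}$ with $N'\le2mn$ contains at least $n/2$ disjoint $x$-sets for every $x\in[k']\cup\{k\}$.

*Step 3: the code.* Reduce $\Phi$ modulo a prime $q$ dividing $M$. Encode $\mathbf b\in\mathbb F_q^{k'}$ as $(\mathbf b\cdot\Phi(y_j))_{j\le N'}$. The sum of the code symbols over an $x$-set, minus the sum over a $k$-set, equals $b_x$.

Choose each of the two sets uniformly from its disjoint family. This reads at most $400m$ positions. It meets a corrupted position with probability at most $2(n/12)/(n/2)=1/3$, which proves (a).

For (b), keep each position independently with probability $(2/n)^{1/(200m)}$. An $x$-set is kept entirely with probability at least $2/n$. So for each $x\in[k']$, some $x$-set is kept with probability at least $1-1/e>1/2$. When this happens, $\mathbf e_x$ lies in the $\mathbb F_q$-span of $\mathbf g$ and the kept vectors $\Phi(y_j)$. Taking the expected dimension of this span gives
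$$k'/2\le1+2mn\,(2/n)^{1/(200m)}.$$
If $k\ge n$ and $\beta\le\mathrm{polylog}(n)$, this reads $(n/2)^{1/(200m)}\le m\cdot\mathrm{polylog}(n)$. Hence $m=\Omega(\log n/\log\log n)$. ∎
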